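# Characterizations of Uniformly Bounded Solutions of Linear Complementarity Problems under Semimonotone Perturbations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that the solutions of a strictly feasible linear complementarity problem with a copositive plus matrix stay uniformly bounded under small copositive plus perturbations. Doverspike's companion theorem on solvability holds in Eaves' larger class L. We show that uniform boundedness does not extend to perturbations in L, and for every problem with a copositive plus matrix we determine exactly when it survives. The criterion is the same for perturbations in L, for semimonotone perturbations and for strictly semimonotone perturbations. For a symmetric copositive plus matrix it reduces to strict feasibility. On the other hand, it fails for the complementarity form of every linear program $\min\{c^Ty \mid Ay\ge b,\ y\ge0\}$ in which neither $c>0$ nor $b<0$. Deciding it is coNP-complete even for strictly feasible dual pairs of linear programs. For certain $n\times n$ matrices arising from linear programs, every linear description of the admissible constant vectors needs $2^{\Omega(n/\log n)}$ inequalities, even with auxiliary variables.

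## 1. Introduction

We are concerned with the behavior under perturbation of the linear complementarity problem LCP$(M,q)$,

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0, \tag{1}$$

whose data are a real $n\times n$ matrix $M$ and a vector $q$ in $R^n$. Its solution set is written $\bar S(M,q)$. Given a class $\mathcal C$ of matrices, we call $(M,q)$ *uniformly bounded over* $\mathcal C$ if there are $\varepsilon>0$ and $\alpha>0$ such that

$$\tilde M\in\mathcal C,\ \ \max\{\|\tilde M-M\|,\|\tilde q-q\|\}\le\varepsilon\quad\Longrightarrow\quad \emptyset\ne\bar S(\tilde M,\tilde q)\subset\{x\mid \|x\|\le\alpha\}. \tag{2}$$

The following classes will occur. A matrix $M$ is

- *copositive* if $x^TMx\ge0$ for all $x\ge0$;
- *copositive plus* if it is copositive and $(M+M^T)x=0$ for all $x\ge0$ with $x^TMx=0$;
- *semimonotone* if each nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i\ge0$;
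- *strictly semimonotone* if each nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Mx)_i>0$.

Eaves' class L [4] consists of the semimonotone matrices such that, for each nonzero $z\in\bar S(M,0)$, there are nonnegative diagonal matrices $\Lambda,\Omega$ with $\Omega z\ne0$ and $(\Lambda M+M^T\Omega)z=0$. It contains the copositive plus matrices and the strictly semimonotone matrices. When $M$ is strictly semimonotone, (1) is solvable for every $q$ [4; 1, Section 3.9].

For positive semidefinite $M$, Robinson [11] showed that a nonempty bounded solution set is equivalent to each of two stability properties. The first is solvability of all nearby problems. The second is uniform boundedness over the positive semidefinite matrices. Doverspike [3] carried the first equivalence to the class L. Mangasarian [9] carried the second to the copositive plus class, showed that one linear program tests the property, and showed by an example that some restriction on $\tilde M$ is needed. The perturbed matrix of that example has a negative diagonal entry, so it is not semimonotone. The example therefore does not decide whether the second property, like the first, reaches the class L.

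Later results cover other classes. If $M$ is copositive and $q^Tz>0$ for all nonzero $z\in\bar S(M,0)$, then $(M,q)$ is uniformly bounded over the copositive matrices [1, Section 7.5]; related results for affine variational inequalities are in [7]. Ravindran and Gowda [10] treat perturbations within the class $P_0$. For unrestricted perturbations the relevant condition is $\bar S(M,0)=\{0\}$ [6]. We know of no earlier characterization for perturbations in L or for semimonotone perturbations.

Our characterization uses the following notion. Call $J\subset\{1,\dots,n\}$ *critical* if there is a vector $z$, vanishing outside $J$, with

$$0\ne z\ge0,\qquad Mz\ge0,\qquad (Mz)_J=0. \tag{3}$$

These sets index the strongly degenerate complementary cones of $M$ [1, Chapter 6]. For copositive plus $M$ we prove

$$(M,q)\text{ is uniformly bounded over L}\iff M_{JJ}v+q_J>0\text{ has a solution }v\text{ for each critical }J. \tag{4}$$

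This is part of Theorem 2, which also shows that L may be replaced by the semimonotone or the strictly semimonotone class. Example 1 is a problem of order three for which Mangasarian's theorem does not extend to L. Corollary 1 shows that the theorem does extend in smaller order and for symmetric $M$. Corollary 2 shows that failure is common in linear programming. Theorem 3 shows that no small linear program can replace the exponentially many systems in (4).

We use the following notation. Vector inequalities hold componentwise, $e$ is a vector of ones, $e^j$ is the $j$th unit vector and $I$ is the identity matrix. The support of $x$ is $\{i\mid x_i\ne0\}$. Subvectors and submatrices are written $x_J$ and $M_{JK}$. We set $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$ componentwise. Norms are Euclidean, or induced by the Euclidean norm. The dual linear programs

$$\min\{c^Ty\mid Ay\ge b,\ y\ge0\},\qquad \max\{b^T\lambda\mid A^T\lambda\le c,\ \lambda\ge0\}$$

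correspond to (1) with

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad x=\begin{pmatrix}y\\ \lambda\end{pmatrix}. \tag{5}$$

This $M$ is skew-symmetric and therefore copositive plus.

## 2. Principal Results

We first record the known theorem whose limits are in question.

**Theorem 1** [9, Theorem 2 (ii), (ix), (xvi)] For a copositive plus matrix $M$ and a vector $q$, each of the following implies the others.

(i) The problem is strictly feasible: $Mx+q>0$ for some $x\ge0$.

(ii) $\bar S(M,q)$ is nonempty and bounded.

(iii) $(M,q)$ is uniformly bounded over the copositive plus matrices.

The next theorem identifies what replaces strict feasibility when the class of perturbations is enlarged.

**Theorem 2** Let $M$ be an $n\times n$ matrix and let $q\in R^n$. Statements (i) and (ii) below are equivalent, and they imply (iii), (iv) and (v). When $M$ is copositive plus, all six statements are equivalent.

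(i) For each critical $J$ there is a vector $v$, unrestricted in sign, with $M_{JJ}v+q_J>0$.

(ii) For each critical $J$, every nonzero $u\ge0$ that vanishes outside $J$ and satisfies $(M^Tu)_J=0$ has $q^Tu>0$.

(iii) $(M,q)$ is uniformly bounded over the semimonotone matrices.

(iv) $(M,q)$ is uniformly bounded over L.

(v) $(M,q)$ is uniformly bounded over the strictly semimonotone matrices.

(vi) We have $q^Tu>0$ for every pair $(z,u)$ satisfying

$$0\ne z\ge0,\quad 0\ne u\ge0,\quad Mz\ge0,\quad (Mz)_i=(Mu)_i=0\ \text{ whenever }z_i+u_i>0. \tag{6}$$

**Proof** (i) ⟺ (ii): Apply Gordan's theorem of the alternative to the system $M_{JJ}v+q_J\zeta>0$, $\zeta>0$.

(i) ⇒ (iii): We first show that the solutions of nearby semimonotone problems have a common bound. If they do not, there are semimonotone $M^k\to M$, vectors $q^k\to q$ and solutions $x^k\in\bar S(M^k,q^k)$ with $\|x^k\|\to\infty$. Passing to a subsequence, we may assume that all $x^k$ have the same support $H$ and that $x^k/\|x^k\|\to z$. Then $Mz\ge0$, $(Mz)_H=0$, and the support $Z$ of $z$ is a nonempty subset of $H$.

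Every $J$ with $Z\subset J\subset H$ is therefore critical. For each such $J$, (i) provides $v^J\in R^n$, vanishing outside $J$, with $(Mv^J+q)_J>0$. There are finitely many of these vectors, so we can fix $k$ so large that

$$(M^kv^J+q^k)_J>0\quad\text{and}\quad x^k_Z>v^J_Z\qquad\text{whenever }Z\subset J\subset H. \tag{7}$$

Write $x=x^k$. For $t$ in the cube $[0,1]^{H\setminus Z}$, which is a single point if $H=Z$, put

$$v(t)=\sum_{Z\subset J\subset H}\ \Big(\prod_{i\in J\setminus Z}t_i\prod_{i\in H\setminus J}(1-t_i)\Big)\,v^J .$$

This is a convex combination of the $v^J$. If $t_i=0$, only sets not containing $i$ have positive weight. If $t_i=1$, only sets containing $i$ have positive weight. Hence

$$v_i(t)=0\ \text{ if }t_i=0,\qquad (M^kv(t)+q^k)_i>0\ \text{ if }i\in Z\text{ or }t_i=1. \tag{8}$$

By Brouwer's theorem, the map of the cube to itself with components

$$\min\{1,\ \max\{0,\ t_i+x_i-v_i(t)\}\},\qquad i\in H\setminus Z,$$

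has a fixed point $t$. No $t_i$ is zero, for then $x_i-v_i(t)=x_i>0$ and the $i$th component of the image would be positive. If $0<t_i<1$ then $v_i(t)=x_i$, and if $t_i=1$ then $v_i(t)\le x_i$.

Together with (7), this shows that $y=x-v(t)$ is nonnegative, positive on $Z$ and zero outside $H$. It also shows that $y_i>0$ only if $i\in Z$ or $t_i=1$. Since $(M^kx+q^k)_H=0$, (8) gives

$$(M^ky)_i=-(M^kv(t)+q^k)_i<0\qquad\text{whenever }y_i>0.$$

This contradicts the semimonotonicity of $M^k$.

Thus some $\alpha$ bounds all solutions of all semimonotone problems within some distance $2\varepsilon>0$ of $(M,q)$. Let $(\tilde M,\tilde q)$ be a semimonotone problem within distance $\varepsilon$. For $0<\theta\le\varepsilon$ the matrix $\tilde M+\theta I$ is strictly semimonotone. Hence LCP$(\tilde M+\theta I,\tilde q)$ has a solution, whose norm is at most $\alpha$. Any accumulation point of these solutions as $\theta\downarrow0$ solves LCP$(\tilde M,\tilde q)$.

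(iii) ⇒ (iv) ⇒ (v): Each class contains the next.

In the rest of the proof $M$ is copositive plus.

(vi) ⇒ (ii): Let $J$ and $u$ be as in (ii), and let $z$ be as in (3). Then $u^TMu=0$, so $Mu=-M^Tu$ and $(Mu)_J=0$. Hence $(z,u)$ satisfies (6), and $q^Tu>0$.

(v) ⇒ (vi): Suppose that $(z,u)$ satisfies (6) and $q^Tu\le0$. We construct strictly semimonotone problems arbitrarily near $(M,q)$ with arbitrarily large solutions. Since $u^TMu=0$,

$$M^Tu=-Mu. \tag{9}$$

Fix $s>0$, as small as we wish, and set $\tilde q=q-su$. Then $\beta=-\tilde q^Tu$ is positive.

*Case 1: $u$ is a multiple of $z$.* Here $\tilde q^Tz<0$. Let $\Pi$ be the orthogonal projector onto $z^\perp$. For large $\kappa$ the matrix

$$E=-\tilde qz^T/\|z\|^2+\kappa\Pi$$

satisfies $x^TEx>0$ for all $x\ne0$. For every $\delta>0$, therefore, $M+\delta E$ is strictly semimonotone. Since $Ez=-\tilde q$, the vector $z/\delta$ solves LCP$(M+\delta E,\tilde q)$. Letting $\delta\downarrow0$, and recalling that $s$ is arbitrary, we see that (v) fails.

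*Case 2: $u$ and $z$ are linearly independent.* Put $y=z+su$, and let $V$ be the plane spanned by $y$ and $u$. Let $\Pi$ be the orthogonal projector onto $V^\perp$, and choose $f,g\in V$ with

$$f^Ty=g^Tu=1,\qquad f^Tu=g^Ty=0 .$$

Let $P=\{j\mid (Mu)_j>0\}$ and

$$\Gamma=\{x\mid (\beta f+g)^Tx>0,\quad x_i>0\text{ whenever }u_i>0,\quad (Mx)_j>0\text{ for }j\in P\}.$$

This open convex cone contains $u$. It contains $y$ because $z\ge0$ and $Mz\ge0$. Hence $y-\rho u\in\Gamma$ for some $\rho$ with $0<\rho\le s$. Put $\sigma=\tilde q^Ty$ and $\tau=\beta+|\sigma|/\rho$, and for $\kappa>0$ define

$$E=-\tilde qf^T+(g-\tau f)g^T+\kappa\Pi .$$

For every $\kappa$ we have

$$Ey=-\tilde q,\qquad E^Tu=\beta f+g, \tag{10}$$

$$x^TEx=-\sigma\lambda^2-\frac{|\sigma|}{\rho}\lambda\mu+\mu^2\qquad\text{for }x=\lambda y+\mu u. \tag{11}$$

We claim that $x^TEx>0$ for every nonzero $x=\lambda y+\mu u\ge0$ outside $\Gamma$. The coefficients are not both nonnegative, since $x\notin\Gamma$. They are not both nonpositive, since $0\ne x\ge0$. So $\lambda\mu<0$, and there are two possibilities.

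- If $\lambda>0$, then $\mu<-\rho\lambda$. Otherwise $x=\lambda(y-\rho u)+(\mu+\rho\lambda)u$ would lie in $\Gamma$.
- If $\lambda<0$, then $e^Tx\ge0$ gives $\mu\ge|\lambda|\,e^Ty/e^Tu\ge s|\lambda|$.

In both cases $|\mu|\ge\rho|\lambda|$, so (11) gives $x^TEx\ge\mu^2>0$. This proves the claim.

We now choose $\kappa$ by the compactness argument familiar from the Finsler–Debreu lemma [2]. Let

$$W_\kappa=\{x\ge0\mid e^Tx=1,\ x^TEx\le0\}.$$

The compact sets $W_\kappa\setminus\Gamma$ decrease as $\kappa$ increases. A point common to all of them would satisfy $\Pi x=0$, which the claim excludes. So we can fix $\kappa$ with $W_\kappa\subset\Gamma$. By compactness again, for all sufficiently small $\delta>0$,

$$((M+\delta E)x)_j>0\qquad\text{for all }x\in W_\kappa,\ j\in P. \tag{12}$$

For these $\delta$ the matrix $M+\delta E$ is strictly semimonotone. To see this, suppose that $x\ge0$, $e^Tx=1$ and

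$$x_i\,((M+\delta E)x)_i\le0\qquad\text{for all }i. \tag{13}$$

Summing (13) and using the copositivity of $M$, we get $x\in W_\kappa\subset\Gamma$. By (12) and (13), $x_P=0$. Then (9) and (10) give

$$u^T(M+\delta E)x=-(Mu)^Tx+\delta(\beta f+g)^Tx>0 .$$

But $x\in\Gamma$ is positive on the support of $u$, so by (13) the left side is nonpositive. This is a contradiction.

Finally let

$$\tilde M=M+\delta E+(My)_-\,y^T/\|y\|^2 .$$

The last term is a nonnegative matrix, so $\tilde M$ is still strictly semimonotone. Since $Mz\ge0$ and $\|y\|\ge\|z\|$, that term has norm at most $s\|Mu\|/\|z\|$. By (10),

$$\tilde M(y/\delta)+\tilde q=(My)_+/\delta .$$

This vector is nonnegative, and by (6) it vanishes on the support of $y$. Thus $y/\delta\in\bar S(\tilde M,\tilde q)$, and $\|y/\delta\|\ge\|z\|/\delta$. Taking first $s$ and then $\delta$ small shows that (v) fails. □

With $u=z$, condition (vi) becomes condition (x) of [9, Theorem 2], which is equivalent to strict feasibility. The additional requirement comes from vectors $u$ that violate $Mu\ge0$. The following example shows that this requirement can fail for a linear program whose primal-dual solution is unique and nondegenerate.

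**Example 1**

$$M=\begin{pmatrix}0&0&-1\\0&0&1\\1&-1&0\end{pmatrix},\qquad q=\begin{pmatrix}2\\-1\\-1\end{pmatrix},\qquad \tilde M=\begin{pmatrix}\varepsilon&-4\varepsilon&-1\\0&\varepsilon&1\\1&-1&\varepsilon\end{pmatrix},\quad 0<\varepsilon\le1 .$$

This is (5) for $\min\{2y_1-y_2\mid y_1-y_2\ge1,\ y\ge0\}$. We have $\bar S(M,q)=\{(1,0,2)\}$, so the statements of Theorem 1 hold.

The matrix $\tilde M$ is strictly semimonotone. Indeed, let $0\ne x\ge0$. If $x_2>0$ then $(\tilde Mx)_2>0$, and if $x_2=0$ then $x^T\tilde Mx=\varepsilon\|x\|^2>0$. Nevertheless $(2/\varepsilon,\,1/\varepsilon,\,0)$ solves LCP$(\tilde M,q)$.

No example of this kind is smaller or has a symmetric $M$.

**Corollary 1** Let $M$ be copositive plus, and suppose that $M$ is symmetric or that $n\le2$. Then $(M,q)$ is uniformly bounded over all semimonotone matrices, symmetric or not, if and only if it is strictly feasible.

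**Proof** Necessity follows from Theorem 1, because copositive plus matrices are semimonotone.

For sufficiency let $(z,u)$ satisfy (6). We first check that $Mu\ge0$. If $M$ is symmetric, (9) gives $Mu=0$. If $n\le2$, then either $u$ is a positive multiple of $z$, or $z+u>0$ and $Mu=0$. So in every case $M^Tu=-Mu\le0$. A strictly feasible $x$ then gives $0<u^T(Mx+q)\le q^Tu$, which is (vi) of Theorem 2. □

For linear programs the situation is very different.

**Corollary 2** Let $M$ and $q$ be given by (5), where $A$ has at least one row and one column. Consider the conditions

(a) $Ay\ge0$ for some nonzero $y\ge0$;

(b) $A^T\lambda\le0$ for some nonzero $\lambda\ge0$.

Uniform boundedness over L requires $c>0$ if (a) holds, and requires $b<0$ if (b) holds. In particular it fails whenever neither $c>0$ nor $b<0$. If every square submatrix of $A$ is nonsingular, then exactly one of (a) and (b) holds, and the corresponding sign condition is also sufficient.

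**Proof** Under (a), the pair $z=(y,0)$, $u=(e^j,0)$ satisfies (6) for each $j$, and $q^Tu=c_j$. Under (b), the pair $z=(0,\lambda)$, $u=(0,e^i)$ satisfies (6) for each $i$, and $q^Tu=-b_i$. By Ville's theorem of the alternative, at least one of (a) and (b) holds. The necessity statements now follow from Theorem 2.

Assume that all square submatrices of $A$ are nonsingular. Suppose that (a) and (b) both hold, and let $C$ and $R$ be the supports of $y$ and $\lambda$. Then $\lambda^TAy=0$, so $A_{RC}y_C=0$ and $\lambda_R^TA_{RC}=0$. This is impossible because $A_{RC}$ has full rank.

Suppose that only (a) holds and that $c>0$. Let $J$ be critical, made up of columns $C$ and rows $R$ of $A$. The vector in (3) has the form $(y,0)$, so $A_{RC}y_C=0$ with $y_C\ne0$. Hence $R$ is empty or $A_{RC}$ has full row rank, and $A_{RC}w>b_R$ for some $w$. Then $v=(w,0)$ solves the system in (i) of Theorem 2. The case in which only (b) holds follows on replacing $(A,b,c)$ by $(-A^T,-c,-b)$. □

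The next example shows that the implication (iii) ⇒ (i) of Theorem 2 can fail when $M$ is only copositive.

**Example 2**

$$M=\begin{pmatrix}0&1&-1\\0&0&1\\1&-1&0\end{pmatrix},\qquad q=\begin{pmatrix}2\\-1\\-1\end{pmatrix}.$$

Here $x^TMx=x_1x_2$, and $\bar S(M,0)$ is the ray through $e^1$, with $Me^1=e^3$. The set $J=\{1,2\}$ is critical. The second row of $M_{JJ}$ is zero and $q_2<0$, so (i) fails.

Now take semimonotone problems $(\tilde M,\tilde q)$ converging to $(M,q)$, with solutions $x$ whose norms tend to infinity. Then $x/\|x\|\to e^1$, so eventually $x_1>0$ and $x_3=0$. Semimonotonicity gives $\tilde M_{11}\ge0$. Hence eventually

$$(\tilde Mx+\tilde q)_1=\tilde M_{11}x_1+\tilde M_{12}x_2+\tilde q_1>0,$$

contradicting $x_1>0$. So the solutions have a common bound. They exist by the argument that ends the proof of (i) ⇒ (iii). Thus (iii) holds.

We turn to the cost of testing the conditions of Theorem 2. For copositive plus $M$ let

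$$U(M)=\{q\mid (M,q)\text{ is uniformly bounded over L}\}.$$

A *linear test of size* $N$ for a set $U\subset R^n$ is a system of $N$ weak or strict linear inequalities in $(v,q)$ that has a solution $v$ exactly when $q\in U$. The coefficients are arbitrary real numbers, and $v$ may have any dimension.

Theorem 1 gives a linear test of size $2n$ for uniform boundedness over the copositive plus matrices. Theorem 2 (i) gives one of size at most $n2^n$ for $U(M)$. We show that the exponent in the latter is best possible up to a logarithmic factor.

A set of vertices of a graph is *stable* if it contains no edge. The *stable set polytope* is the convex hull of the incidence vectors of the stable sets. We use two published results.

- Deciding whether a graph has a stable set with at least $\ell$ vertices is NP-complete [8].
- There is an infinite family of graphs of bounded degree with the following property. If a member has $k$ vertices, then every polyhedron having its stable set polytope as a linear image needs $2^{\Omega(k/\log k)}$ inequalities, equations not being counted. This is due to Göös, Jain and Watson [5].

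**Theorem 3**

(i) Given rational $A,b,c$, it is coNP-complete to decide whether the pair (5) is uniformly bounded over L. This remains true when the pair is strictly feasible, the entries of $A$ lie in $\{0,1,-1\}$, and the entries of $b$ and $c$ are integers of absolute value at most $n$.

(ii) There is $\gamma>0$ such that, for infinitely many $n$, some $n\times n$ matrix $M$ of the form (5) with entries in $\{0,1,-1\}$ has no linear test for $U(M)$ of size less than $2^{\gamma n/\log n}$.

**Proof** Let $G$ be a graph with vertices $1,\dots,k$ and $m$ edges. The primal variables are $y=(t,p,r,s)$ with $t\in R$ and $p,r,s\in R^k$. We define $A$ by listing the components of $Ay$:

$$\begin{aligned}
&\text{row }0:&&\textstyle\sum_{i=1}^k(r_i-s_i);\\
&\text{rows }i=1,\dots,k:&&p_i-r_i+s_i;\\
&\text{auxiliary rows:}&&t-p_i,\quad t-r_i,\quad p_i+r_i-t\quad\text{for each vertex }i,\\
&&&p_i+p_j-t\quad\text{for each edge }ij .
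\end{aligned}$$

The matrix $M$ of (5) has order $n=7k+m+2$. The vector $\hat y=(4,3e,2e,e)$ satisfies $A\hat y>0$, with the value $2$ in rows $1,\dots,k$.

Let $D$ be the set of all $u$ for which some $z$ satisfies (6). By Theorem 2,

$$U(M)=\{q\mid q^Tu>0\text{ for all }u\in D\}. \tag{14}$$

Write $u=(\xi,\eta)$, where $\xi$ is indexed by the columns of $A$ and $\eta$ by its rows. Let $\omega$ be the sum of the components of $\eta$ in the auxiliary rows. We need two facts about $D$.

*First, for each $u\in D$ there is a stable set $S$ with*

$$0\le\eta_i\le\omega\quad(i\notin S),\qquad |\eta_i-\eta_0|\le\omega\quad(i\in S), \tag{15}$$

*where $i$ ranges over the vertices.* Let $z=(y,\lambda)$ accompany $u$ in (6). From $A^T\lambda\le0$ we get $\lambda^TA\hat y\le0$, so $\lambda=0$ and $y\ne0$. Moreover $t>0$. For if $t=0$, the auxiliary rows of $Ay\ge0$ force $p=r=0$, and row $0$ then forces $s=0$.

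The auxiliary rows now show that $S=\{i\mid p_i=0\}$ is stable and that $r_i>0$ for $i\in S$. By (6), $A^T\eta$ vanishes on the support of $y$. Its component for $p_i$ differs from $\eta_i$ by at most $\omega$, and its component for $r_i$ differs from $\eta_0-\eta_i$ by at most $\omega$. This proves (15).

*Second, for each stable set $S$, the set $D$ contains the vector $u^S$ with $\eta_0=1$, with $\eta_i=1$ for $i\in S$, and with all other components zero.* Take $z=(y,0)$, where

$$t=1,\qquad (p_i,r_i,s_i)=(0,1,1)\ \ (i\in S),\qquad (p_i,r_i,s_i)=(1,0,0)\ \ (i\notin S).$$

Then $Ay\ge0$, with equality in row $0$ and in the rows $i\in S$. Also $A^T\eta$ vanishes on the support of $y$. Since $Mz=(0,Ay)$ and $Mu^S=(-A^T\eta,0)$, condition (6) holds.

(i): Failure of uniform boundedness is certified by a critical set $J$ that violates (i) of Theorem 2. Two linear programs check this certificate, so the problem is in coNP.

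For hardness, let $1\le\ell\le k$. Let $q$ have the value $1$ on every column of $A$, the value $\ell$ in row $0$, the value $-1$ in rows $1,\dots,k$, and the value $k+1$ in the auxiliary rows. The point $(\hat y,0)$ is strictly feasible.

If $G$ has a stable set $S$ with $|S|\ge\ell$, then $q^Tu^S=\ell-|S|\le0$, so $q\notin U(M)$.

Suppose instead that every stable set has fewer than $\ell$ vertices. For $u\in D$, (15) gives $\sum_{i=1}^k\eta_i\le|S|\eta_0+k\omega$, and hence

$$q^Tu\ \ge\ e^T\xi+(\ell-|S|)\eta_0+\omega\ \ge\ e^T\xi+\eta_0+\omega .$$

If the last expression were zero, (15) would force $u=0$. So it is positive, and $q\in U(M)$. This completes the reduction.

(ii): Let $K$ be the convex cone generated by $D\cup\{0\}$. That set is the union, over the critical sets $J$, of the polyhedral cones

$$\{u\ge0\mid u\text{ vanishes outside }J,\ (Mu)_J=0\}.$$

So $K$ is polyhedral. By (14), the closure of $U(M)$ is the dual cone $K^*$, because $U(M)\subset K^*$ and $q+\theta e\in U(M)$ for all $q\in K^*$ and $\theta>0$.

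All elements of $D$ are nonnegative. A point of $K$ with $\xi=0$ and $\omega=0$ is therefore a nonnegative combination of elements of $D$ with $\xi=0$ and $\omega=0$. By (15), these elements are multiples of vectors $u^S$. Together with the second fact this gives

$$\{u\in K\mid \xi=0,\ \omega=0,\ \eta_0=1\}=\operatorname{conv}\{u^S\mid S\text{ stable}\}. \tag{16}$$

The projection of this set on the coordinates $\eta_1,\dots,\eta_k$ is the stable set polytope of $G$.

Now take a linear test of size $N$ for $U(M)$. Make all its inequalities weak, obtaining a system $Fv+Bq\ge h$. The original system is consistent, so its solution set is dense in that of the weak system. Projections of polyhedra are closed, and therefore

$$K^*=\{q\mid Fv+Bq\ge h\text{ for some }v\}.$$

By the affine form of Farkas' lemma,

$$K=K^{**}=\{B^T\pi\mid \pi\ge0,\ F^T\pi=0,\ h^T\pi\ge0\}.$$

In view of (16), the stable set polytope of $G$ is a linear image of a polyhedron defined by equations and $N+1$ inequalities. For the graphs of [5] this gives $N+1\ge2^{\Omega(k/\log k)}$. These graphs have bounded degree, so $n=7k+m+2=\Theta(k)$, and (ii) follows. □

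**Remark 1** For copositive plus $M$, the proof of Theorem 2 identifies the directions in which solutions can escape. A unit vector $z$ is a limit of $x^k/\|x^k\|$, where $\|x^k\|\to\infty$ and the $x^k$ solve semimonotone problems converging to $(M,q)$, exactly when some $u$ with $q^Tu\le0$ satisfies (6) together with $z$. Indeed, the fixed point argument uses only sets $J$ that are critical by virtue of that $z$. Conversely, the solutions constructed in (v) ⇒ (vi) have direction $z$ or $z+su$, with $s$ arbitrarily small.

**Remark 2** Let $M$ be copositive plus and let the conditions of Theorem 2 hold. Robinson [12] showed that there is a constant $\mu$ such that, for $q'$ near $q$, every point of $\bar S(M,q')$ lies within distance $\mu\|q'-q\|$ of $\bar S(M,q)$. A solution $x$ of LCP$(\tilde M,\tilde q)$ also solves LCP$(M,\tilde q+(\tilde M-M)x)$. Hence every solution $x$ of every sufficiently close semimonotone problem satisfies

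$$\operatorname{dist}(x,\bar S(M,q))\le\mu\big(\|\tilde q-q\|+\alpha\|\tilde M-M\|\big),$$

where $\alpha$ is the bound in (2). So for a strictly feasible copositive plus problem there are only two possibilities under semimonotone perturbation: the solution set is upper Lipschitz, or it is not even locally bounded.
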